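# When Is Discounting Optimal? A Divisibility Criterion for Online Optimization with Short Term Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Jayram, and Narayanaswamy showed that a planner with short term predictions can secure a share of the best total reward by discounting the future geometrically. We ask when this is the best that a deterministic algorithm can do. The answer is arithmetic. For MDPs with delay ρ and exact lookahead L ≥ ρ, geometric discounting has the optimal deterministic competitive ratio **if and only if L+1−ρ divides ρ**. When the quotient is k, that ratio is $(k+1)^{k+1}/k^k$. In every other case an explicit, efficient algorithm does strictly better. We also compute the exact regret of every log-concave discount schedule. As L/ρ grows, the best schedule has ratio 1+(4+o(1))ρ/L, which a quadratic taper attains.

---

Model Predictive Control (MPC) repeatedly finds the best path through the predicted rewards and takes its first step. Against an adversary it can postpone its reward forever. Garg, Jayram, and Narayanaswamy (2013), henceforth GJN, repair this by weighting a reward j steps ahead by $\gamma^j$.

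Their guarantee loses a logarithmic factor at long lookaheads, where other algorithms have better bounds (Garg and Pichkhadze 2019). Less is known when the forecast is only slightly longer than the time needed to reconfigure the system, as with a slow generator and a short wind forecast. We determine all the parameters for which discounting is exactly optimal. Specifically, we

- find the exact worst-case performance of geometric discounting, and of every log-concave schedule,
- identify the best schedule, exactly for ρ = 1 and asymptotically for all ρ,
- beat geometric discounting whenever L+1−ρ does not divide ρ,
- and prove that no deterministic algorithm beats it in the remaining cases.

## Markov Decision Process model

A finite deterministic MDP is a directed graph whose edges are the state-action pairs. It is **ρ-delayed** if every state can reach every state in exactly ρ steps. This follows from diameter at most ρ when idling is allowed. Traversing edge e at time t earns $r_t(e)\in[0,1]$, and rewards vanish after the horizon T. We fix integers L ≥ ρ ≥ 1 and write

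$$H=L+1,\qquad m=H-\rho .$$

Thus H steps are visible, and m of them remain after a move to an arbitrary state.

**Predictions.** At time t the algorithm sees lower estimates $r_{t,s}(e)\ge0$ for $t\le s\le t+L$. They do not decrease with t, and

$$r_s(e)-g(s-t)\le r_{t,s}(e)\le r_s(e),$$

where the **uncertainty function** g is nondecreasing with values in [0,1]. Put $\theta_j=1-g(j)$. Predictions are **exact** if g = 0.

**Performance.** Let ON be the algorithm's reward. Let OFF be the reward of the best path $(a_1,a_2,\dots)$ in hindsight from the same initial state. The **competitive ratio** is the infimum of the c such that $OFF\le c\cdot ON+C$ on every ρ-delayed MDP, with C independent of T and the rewards. The **average regret** is the supremum over these MDPs of $\limsup_T\sup (OFF-ON)/T$.

A **schedule** is a sequence $1=w_0\ge w_1\ge\dots\ge w_L>0$, with $w_j=0$ for j > L. Put $\gamma_j=w_j/w_{j-1}$ and $\mu_j=w_j-w_{j+1}$. The schedule is **log-concave** if $\gamma_1\ge\dots\ge\gamma_L$.

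> **Algorithm 1** (MPC with schedule w)
>
> At time t, find a path $(e_0,\dots,e_L)$ from the current state that maximizes $\sum_j w_j r_{t,t+j}(e_j)$. Traverse $e_0$.

Geometric discounting, the algorithm of GJN, is the case $w_j=\gamma^j$. Define

$$\alpha_*=\max_{0<\gamma\le1}(\gamma^\rho-\gamma^H)=\frac mH\Big(\frac\rho H\Big)^{\rho/m},$$

where the maximum is attained at $\gamma=(\rho/H)^{1/m}$. Our main result is the following.

**Theorem 1.** *With exact predictions, the best competitive ratio of geometric discounting is exactly $1/\alpha_*$. This is optimal among deterministic online algorithms if and only if m divides ρ.*

It follows from Theorems 2, 4 and 5 below.

**Machines with setup time.** Both of our adversaries use one construction. The **completion** of a directed graph G has states (v,i), for vertices v and 1 ≤ i ≤ ρ, with (v,ρ) identified with v. Besides the edges of G, it has *advance* edges (v,i)→(v,i+1) and *restart* edges from every state to every (v,1). The new edges always have reward zero.

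The completion is ρ-delayed, since ρ−i+1 restarts and i−1 advances lead to (v,i). Moreover:

(∗) A path that restarts at time t uses no edge of G at times t,…,t+ρ−1.

## A trap for every discount schedule

Call $b_0,\dots,b_L$ a **ramp** for w if $0\le b_j\le\theta_{\min(j+1,L)}$ and

$$\sum_{j=i}^L w_jb_j\ \ge\sum_{j=i+\rho}^L w_j\theta_j\qquad(0\le i\le L).\tag{1}$$

**Lemma 1.** *For every schedule w and ramp b, Algorithm 1 has average regret at least $1-\sum_j\mu_jb_j$.*

*Proof.* We may assume $\sum_j\mu_jb_j<1$. Fix β with $\sum_j\mu_jb_j<\beta\le1$.

**The game.** The graph G has a loop of reward β at the initial state o, and a loop of reward 1 at a separate vertex. It also has a path of H edges leading out of o, with rewards $b_0,\dots,b_L$. Take the completion, and keep the rewards constant up to time T. An edge of reward r has estimate $\min(r,\theta_j)$ when it is j ≥ 1 steps ahead, and estimate r when j = 0.

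**The algorithm's path.** Suppose the algorithm is at o at a time t ≤ T−L. A path that does not begin with the loop takes i ≥ 0 ramp edges and then restarts, unless the window has ended. By (∗) and (1), its value is at most

$$\sum_{j<i}w_jb_j+\sum_{j=i+\rho}^Lw_j\theta_j\le\sum_jw_jb_j .$$

Looping once and then taking the ramp has value $\beta+\sum_jw_{j+1}b_j$, which is strictly larger. So the algorithm stays at o.

**The regret.** We get $ON\le\beta T+L$ and $OFF\ge T-\rho$. Now let β decrease to $\sum_j\mu_jb_j$. □

## Quantifying the loss of a schedule

For ρ ≤ j ≤ L let $c_j=(1-\gamma_{j-\rho+1})w_j$, and put

$$\alpha(w)=\sum_{j=\rho}^Lc_j\theta_j .$$

Since $c_j\le\mu_{j-\rho}$, we have $\sum_jc_j\le1$.

**Theorem 2.** *For every schedule, Algorithm 1 has average regret at least 1−α(w). If w is log-concave, equality holds, and with exact predictions the competitive ratio is exactly 1/α(w).*

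*Proof.* Take $b_j=\theta_{j+\rho}w_{j+\rho}/w_j$ for j < m, and $b_j=0$ otherwise. This is a ramp, with equality in (1), and $\sum_j\mu_jb_j=\alpha(w)$. Lemma 1 gives the regret lower bound. Since OFF ≤ T, ratio c implies average regret at most 1−1/c. This gives the lower bound on the ratio.

Now let w be log-concave, and let $V_t$ be the maximum computed at time t. Let $p_0,\dots,p_L$ be the estimates, at time t−1, along the path chosen then.

For 0 ≤ i ≤ L, one candidate at time t follows that old path for i more steps and then joins the offline path in ρ steps. Estimates do not decrease, so

$$V_t\ge\sum_{j=1}^iw_{j-1}p_j+\sum_{j=i+\rho}^Lw_j\,r_{t,t+j}(a_{t+j}).$$

By log-concavity there is a random i with $\Pr(i\ge j)=\gamma_j$ for 1 ≤ j ≤ L. Averaging over it gives

$$V_t\ge V_{t-1}-p_0+\sum_{j=\rho}^Lc_j\,r_{t,t+j}(a_{t+j}).$$

This also holds for t = 1 with $V_0=p_0=0$, by taking i = 0. Here $p_0$ is at most the reward earned at time t−1, and $V_{T+1}=0$. Summing over t ≤ T+1 yields

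$$ON\ge\sum_{j=\rho}^Lc_j\big(OFF-L-Tg(j)\big).$$

Both upper bounds follow, using OFF ≤ T for the regret. □

For geometric weights and exact predictions, $\alpha(w)=\gamma^\rho-\gamma^H$. This proves the first assertion of Theorem 1. For geometric weights and general g, with g = 1 beyond L, the exact regret is the effective uncertainty $\eta_{g,\rho}(\gamma)$ of GJN minus its term g(0).

The formula also lets us optimize the schedule.

**Theorem 3.** *Assume exact predictions.*

*(a) Let ρ = 1, $v_0=0$ and $v_{n+1}=(1+v_n^2)/2$. The best competitive ratio of any schedule is exactly $v_L^{-2}$, which is less than 1+4/L. It is attained by $\gamma_j=v_{H-j}$.*

*(b) For every ρ, the schedule $w_j=(1-j/H)^2$ is log-concave and has α(w) ≥ 1−4ρ/H. Every schedule has average regret at least $(4-O((\rho/H)^{1/4}))\rho/H$. Hence the best ratio of a schedule is 1+(4+o(1))ρ/L as L/ρ → ∞.*

*Proof.* (a) Here

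$$\alpha(w)=\gamma_1\big[(1-\gamma_1)+\gamma_2[(1-\gamma_2)+\cdots]\big].$$

The function $\gamma(1-\gamma+v_n^2)$ has maximum $v_{n+1}^2$, attained at $\gamma=v_{n+1}$. Maximizing from the inside out gives $\alpha(w)\le v_L^2$, with equality for the stated schedule. That schedule is log-concave because $v_n$ increases, so Theorem 2 applies.

Finally, $v_1=1/2$ and $\frac1{1-v_{n+1}}=\frac1{1-v_n}+\frac1{1+v_n}$. Hence $\frac1{1-v_L}\ge\frac{L+3}2$, and $v_L^{-2}\le(1+\frac2{L+1})^2<1+4/L$.

(b) We have

$$1-\alpha(w)=\sum_{j=0}^L\mu_j(1-w_{j+\rho}/w_j).\tag{2}$$

For the quadratic schedule, $\gamma_j=(1-\frac1{H-j+1})^2$ decreases. With ψ = 1−j/H, the two factors in the jth term of (2) are at most 2ψ/H and 2ρ/(Hψ). So the sum is at most 4ρ/H.

For the converse, let w have average regret λ, and put $\epsilon=(\rho/H)^{1/4}$. We may assume that ε is small and $\lambda\le4\epsilon^4$. Let N ≤ m be the first index with $w_{N+\rho}<(1-\epsilon)w_N$. By Theorem 2 and (2),

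$$\lambda\ge\sum_{j=N}^{N+\rho-1}\mu_j\frac{w_j-w_{N+\rho}}{w_N}\ge\frac{(w_N-w_{N+\rho})^2}{2w_N}\ge\frac{\epsilon^2w_N}2 .$$

Thus $w_N\le8\epsilon^2$.

Set $f_j=\min\{1,(1-\epsilon)\rho\mu_j/w_j\}$ for j < N, and $f_j=0$ otherwise. For i < N,

$$\sum_{j\ge i}w_jf_j\le(1-\epsilon)\rho w_i\le\rho w_{i+\rho}\le w_i+\dots+w_{i+\rho-1}.$$

So b = 1−f is a ramp, and Lemma 1 gives $\lambda\ge\sum_j\mu_jf_j$.

Let $I=\{j<N:f_j<1\}$. The intervals $[w_{j+1},w_j]$ with j ∈ I cover [0,1] except for a set of measure at most $w_N+\lambda\le12\epsilon^2$. Each has $w_{j+1}\ge(1-\epsilon)w_j$. Comparison with $\int_0^1y^{-1/2}dy$ gives

$$\sum_{j\in I}\mu_j/\sqrt{w_j}\ge\sqrt{1-\epsilon}\,(2-2\sqrt{12}\,\epsilon).$$

By Cauchy–Schwarz, $\lambda\ge(1-\epsilon)\rho\sum_{j\in I}\mu_j^2/w_j\ge(4-O(\epsilon))\rho/H$. □

## Probing as a strategy when m does not divide ρ

From now on predictions are exact. In this section

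$$\rho=km+d,\qquad 1\le d\le m-1,\qquad\gamma=(\rho/H)^{1/m}.$$

We will use the bounds

$$\tfrac12\le\gamma\le1-\tfrac1H,\qquad\gamma^{-H}\le3H,\qquad2k+5\le2H.\tag{3}$$

They follow, in order, from $2^{-m}\le\rho/H\le(1-1/H)^m$, from $\gamma^{-H}=(H/\rho)(1+m/\rho)^{\rho/m}$, and from H ≥ 2k+3.

The analysis of discounting is tight only if keeping the old plan and jumping to a new one stay nearly tied. While they are tied, the algorithm can choose between them at little cost. We use this freedom to make two carefully timed jumps. Either a tie breaks, and the algorithm profits, or the offline path falls short in some window.

A **plan** at time t is an infinite path from the current state, with a credit $q_s$ for each s ≥ t. Each credit is either zero or the already known reward of the path's edge at time s. The plan's value is $\sum_{s\ge t}\gamma^{s-t}q_s$. We use three plans.

- **Hold**, of value $U_t$, is the remainder of the previous plan with the same credits. The initial plan has no credits.
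- **Jump**, of value $J_t$, takes ρ uncredited steps to a path of greatest discounted reward on the *window* $[t+\rho,t+H)$. It credits that window.
- **Best**, of value $V_t$, is the path chosen by Algorithm 1 with weights $\gamma^j$. It credits $[t,t+H)$.

Clearly $V_t\ge\max(U_t,J_t)$. We measure the distance from a tie by

$$S_t=\gamma(V_t-U_t)+(1-\gamma)(V_t-J_t).$$

> **Algorithm 2** (Discounting with probes)
>
> **Setup:** Let $\epsilon=1/(10H^6)$. Run consecutive phases, counting time from 0 within each.
>
> **Start of a phase:** Let $W=J_0$ and $D_0=\epsilon W$. Using the credits of the Jump plan at time 0, let $F(t)=\sum_{s\ge t}\gamma^sq_s$. Choose τ ∈ {ρ,…,L} to maximize
> $$\Gamma(\tau)=F(\tau)-F(\tau+d)-F(\tau+m-d).$$
>
> **For** t = 0,…,τ+L, adopt a plan as follows and traverse its first edge:
> - If $S_t\ge D_t$, adopt Best. The phase *aborts* after this step.
> - Otherwise, if t ∈ {0,τ}, adopt Jump and set $D_{t+1}=D_t/(1-\gamma)$.
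> - Otherwise, adopt Hold and set $D_{t+1}=D_t/\gamma$.

**Theorem 4.** *If m does not divide ρ, Algorithm 2 satisfies*

$$ON\ge(1+\delta)\,\alpha_*\,(OFF-L),\qquad\delta=1/(360H^9).$$

*Proof.* Continue the algorithm past T with zero rewards, so that every phase either aborts or completes. Let $Q_t$ be the value of the adopted plan, and define

$$A_t=\sum_{j=\rho}^L\gamma^jr_{t+j}(a_{t+j}),\qquad\sigma_t=Q_t-\gamma U_t-(1-\gamma)J_t .$$

Note that $A_t\le J_t$. The reward at time t is at least $Q_t-\gamma U_{t+1}$, and the initial Hold value is zero. Hence

$$ON\ge(1-\gamma)\sum_tA_t+\sum_t\big[\sigma_t+(1-\gamma)(J_t-A_t)\big].\tag{4}$$

Also $(1-\gamma)\sum_tA_t\ge\alpha_*(OFF-L)$. Let Π be the sum of the brackets in (4) over one phase. It suffices to prove

$$\Pi\ge\delta\sum_{t\in\text{phase}}A_t.\tag{5}$$

We use the phase's own clock. A hat denotes present value at time 0, so $\hat U_t=\gamma^tU_t$, and so on. Call a step *scripted* if it does not abort.

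**Step 1: the cost of the script.** At a scripted step let π = γ for Hold and π = 1−γ for Jump. Then $V_t-Q_t\le S_t/\pi$, so

$$\sigma_t=S_t-(V_t-Q_t)\ge-(1/\pi-1)D_t=D_t-D_{t+1}.\tag{6}$$

At an aborting step, $\sigma_t=S_t$. So a phase that aborts at time t has

$$\Pi\ge\epsilon W+E,\qquad E=S_t-D_t\ge0.\tag{7}$$

There are at most two jumps, so (3) gives $\hat D_t\le\epsilon H^2W$ throughout. Put $\xi=\epsilon H^3W$. At every scripted step,

$$\hat U_t,\ \hat J_t\in[\hat V_t-\xi,\ \hat V_t].\tag{8}$$

Steps 2 and 3 show that a completed phase also satisfies (7), with E = 0.

**Step 2: Γ(τ) ≥ W/H.** We have F(ρ) = W, and F(t) = 0 for t ≥ H. Let $\kappa=\Gamma(\tau)$, so $\kappa\ge\Gamma(L)\ge0$. Let d′ = min(d, m−d).

For ρ+d′ ≤ t ≤ L we have F(t+m−d′) = 0, and therefore F(t) ≤ κ+F(t+d′). This gives F(H−d′) ≤ κ and, on iterating, F(ρ+d′) ≤ (m−1)κ. Hence

$$W\le\kappa+F(\rho+d')+F(H-d')\le(m+1)\kappa\le H\kappa .$$

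**Step 3: in a completed phase the offline path falls short.** Here $\hat U_\tau=F(\tau)$. Put $B=\hat J_\tau$. By (8), $|B-F(\tau)|\le\xi$.

For 0 ≤ j < m, let $M_j$ be the greatest present value of any path on $[\tau+\rho+j,\tau+H)$. At time τ one could hold for j steps and then move to such a path. Thus $F(\tau)-F(\tau+j)+M_j\le\hat V_\tau\le F(\tau)+\xi$, that is,

$$M_j\le F(\tau+j)+\xi.\tag{9}$$

After the second jump, $\hat U_t=B$ for τ < t ≤ τ+ρ. At time τ+(k+1)m = τ+H−d, which still lies in the phase, $\hat U_t\le M_{m-d}$. So (8) gives

$$\begin{aligned}
\hat J_{\tau+d+im}&\ge B-\xi&&(0\le i\le k),\\
\hat A_{\tau+im}&\le B+\xi&&(1\le i\le k),\\
\hat A_{\tau+(k+1)m}&\le M_{m-d}+\xi .
\end{aligned}$$

Now compare two tilings. The windows of the times τ+d+im, for 0 ≤ i ≤ k, tile the interval

$$[\tau+\rho+d,\ \tau+\rho+d+(k+1)m).$$

This interval is covered by $[\tau+\rho+d,\tau+H)$ together with the windows of the times τ+im, for 1 ≤ i ≤ k+1. Rewards are nonnegative, so

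$$\sum_{i=0}^k\hat A_{\tau+d+im}\le M_d+k(B+\xi)+M_{m-d}+\xi .$$

Subtracting this from the lower bounds on Ĵ, and using (9), Step 2 and (3), we get

$$\sum_{i=0}^k\big(\hat J_{\tau+d+im}-\hat A_{\tau+d+im}\big)\ge\Gamma(\tau)-(2k+5)\xi\ge\frac WH-2H\xi .$$

Removing the hats only increases these nonnegative terms. Also $D_{\tau+H}\le\gamma^{-2H}\epsilon H^2W\le9\epsilon H^4W$. With (6) and 1−γ ≥ 1/H, this gives

$$\Pi\ge\epsilon W-9\epsilon H^4W+\frac W{H^2}-2\epsilon H^3W\ge\epsilon W .$$

**Step 4: the profit pays for the phase.** For t ≥ 1 in the phase, $\hat U_t\le W+\xi$. Hence $\hat J_t\le2W$ at every scripted step, and also at t = 0. At an aborting step t ≥ 1,

$$J_t\le V_t\le U_t+2S_t=U_t+2D_t+2E,\qquad\hat U_t+2\hat D_t\le2W .$$

A phase has fewer than 2H steps, and $\gamma^{-2H}\le9H^2$. Therefore

$$\sum_{t\in\text{phase}}A_t\le36H^3W+2E\le(36H^3/\epsilon)\,\Pi ,$$

which is (5). □

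## Competitive ratio when m divides ρ

When d = 0, the two tilings in Step 3 line up and the probe gains nothing. In fact no deterministic method gains anything.

**Theorem 5.** *If ρ = km, every deterministic online algorithm has competitive ratio at least $(k+1)^{k+1}/k^k=1/\alpha_*$.*

*Proof.* Fix α with $k^k/(k+1)^{k+1}<\alpha<1$.

**The prizes.** Let $y_n=1$ for n ≤ 0, and let $y_n=y_{n-1}-\alpha y_{n-k-1}$ for n ≥ 1. We claim that some $y_n\le0$.

Otherwise the ratios $u_n=y_n/y_{n-1}$ are positive, and for n ≥ 1 they satisfy

$$u_n=1-\frac{\alpha}{u_{n-1}\cdots u_{n-k}} .$$

By induction they are nonincreasing. The product in the denominator exceeds α, so their limit u is positive. Then $\alpha=u^k(1-u)\le k^k/(k+1)^{k+1}$, a contradiction.

Let N be the first index with $y_N\le0$. Put $Z_0=0$, and for j ≥ 1 put $Z_j=y_{N-j}$ and $p_j=Z_j-Z_{j-1}$. Then $p_j\in[0,1]$, $p_1>0$, and $p_j=0$ for j > N. The recurrence gives

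$$p_j\le\alpha Z_{j+k}=\alpha(p_1+\dots+p_{j+k}).\tag{10}$$

**The game.** Let R = (N+k)m. The MDP is the completion of R+2 disjoint loops. Play proceeds in rounds of R steps, each divided into blocks of m steps. Call a vertex v *fresh* if the algorithm has not yet occupied any state (v,i) in the current round.

Prize j, for 1 ≤ j ≤ N, is paid at time (j+k)m of the round. It must be announced L steps earlier, at time (j−1)m+1, which is the start of block j. At that moment the adversary places reward $p_j$ on the loops of all fresh vertices. If the algorithm has already collected a prize in this round, the adversary places nothing. All other rewards are zero.

**The algorithm's reward.** To collect prize j, the algorithm must restart in block j or later, because the prize lies on fresh vertices. By (∗) it cannot restart in the ρ steps ending at time (j+k)m, which form blocks j+1,…,j+k. So it restarts in block j and in none of the next k blocks.

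Let j be the first prize it collects. It then misses prizes j+1,…,j+k, each of which needs a restart in its own block. All later prizes are announced after time (j+k)m and are withheld. So it earns exactly $p_j$ in the round.

**The ratio.** Some vertex stays fresh for the entire round. The offline path moves there in the first ρ steps and collects every prize offered. It earns $p_1+\dots+p_{j+k}$, or 1 if the algorithm collects nothing.

By (10), after any number of rounds $ON\le\alpha\cdot OFF$, and OFF grows without bound. The algorithm is deterministic, so the resulting reward sequence can be fixed in advance. Hence its ratio is at least 1/α. Now let α decrease to $\alpha_*$. □

This completes the proof of Theorem 1.

## Discussion and conclusions

For a system with ρ = 6, geometric discounting is optimal at lookaheads 6, 7, 8 and 11, and at no other L ≥ 6. It is never optimal when L ≥ 2ρ.

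When ρ = km, replanning every H steps from a random offset has expected ratio at most H/m = k+1. Theorem 5 therefore shows that determinism costs a factor of at least $(1+1/k)^k$, which lies between 2 and e.

The margin δ in Theorem 4 is small, and we have not optimized it. The optimal deterministic ratio when m does not divide ρ remains open.

**Computational considerations:** Both algorithms need only dynamic programming over H layers of the MDP at each step. Algorithm 1 needs no clock or memory, so the gain in Theorem 3 comes solely from changing the weights in an existing controller.

**Prior work:** Jayram et al. (2001) studied the case ρ = 1 as *benefit task systems*. The closest later work is by Garg and Pichkhadze (2019). The upper bound $1/\alpha_*$ for geometric discounting and the randomized batching algorithm come from these two papers and GJN. The telescoping arguments in Theorem 2 and in (4) extend the potential argument of GJN.

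At long lookahead, the best earlier deterministic bound we know for ρ = 1 is 1+4/(L−7), obtained by an algorithm that works in phases (see Garg and Pichkhadze 2019, Theorem 4). Theorem 3(a) improves on it without memory. The earlier general lower bounds have the form 1+Θ(ρ/L) and stay bounded when L = ρ. Theorem 5 gives the exact value there, which grows like eρ.

We recall the tight value 4 for L = ρ = 1 from Jayram et al. (2001), and do not claim that case. Adversaries with growing prizes give the same constant in interval scheduling (Woeginger 1994) and multistage maximization (Bampis et al. 2019), and Theorem 5 builds on that idea. Its recurrence and threshold also arise from Shearer's form of the local lemma, applied to powers of a path (Shearer 1985; Scott and Sokal 2005). The sequence $v_n$ is Moser's (1956) optimal stopping sequence.

Schwenkel et al. (2022; 2024) study non-geometric schedules for time-invariant economic MPC and prove that the loss vanishes as the horizon grows. The trap in Lemma 1 is a quantitative version of the postponement examples in their work and in GJN. We know of no earlier statement of the divisibility criterion, or of the exact values in Theorems 2 and 3.
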